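\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ex}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\s}{\mathbf{S}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\bQ}{\overline{\Q}}
\newcommand{\bW}{\overline{W}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bL}{\overline{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Note on Convergent Heavy-Traffic Expansions\\ under Complete Resource Pooling}
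\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we go beyond the exponential heavy-traffic approximation for MaxWeight scheduling and join-the-shortest-queue load balancing. We work in discrete time, with bounded i.i.d.\ integer inputs, a single bottleneck and a nonzero limiting variance. For MaxWeight at distance $\epsilon$ from capacity, Zhou and Shroff bounded the Wasserstein error of the approximation by $O(\epsilon\log\frac1\epsilon)$. When the net input is aperiodic, we determine this error up to $O(\epsilon^2)$, and we give a corrected approximation whose error is $O(\epsilon^2)$. When the input law has a fixed support and the steady state is unique, we prove that the stationary distribution of the whole queue length vector, divided by $\epsilon$, continues holomorphically across the boundary of the capacity region. If the input law is also analytic in $\epsilon$, then every moment is a convergent Laurent series, and $m$ terms of the expansion give an error of at most $(C\epsilon)^m$, with $C$ independent of $m$. An example shows that analyticity can fail with two bottlenecks.
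\end{abstract}

\section{Introduction}
Kingman~\cite{kingman} showed that a heavily loaded single-server queue has an approximately exponential waiting time. Parallel queues behave similarly under complete resource pooling, that is, when there is a single bottleneck. The queue length vector then stays close to a line, and one workload describes the system. For MaxWeight, this picture was developed through diffusion limits~\cite{stolyar}, and later directly in steady state through the drift method~\cite{es} and the transform method~\cite{transform}.

More recent work asks how accurate the picture is at a distance $\epsilon$ from capacity. Using Stein's method, Zhou and Shroff~\cite{zs} bounded the Wasserstein distance between the scaled workload and an exponential random variable. Their bound is $O(\epsilon)$ for a single server and $O(\epsilon\log\frac1\epsilon)$ for MaxWeight. For load balancing it is expressed through a boundary term that depends on the policy. Hurtado-Lange, Varma and Maguluri~\cite{hvm} located mean queue lengths within an additive $O(\log\frac1\epsilon)$, also without resource pooling. For join-the-shortest-queue (JSQ), there are tail bounds in~\cite{jhm}, error bounds for general primitives in~\cite{bs}, and error bounds under Markov modulation in~\cite{hg}. These results bound the error of the leading term, but they do not identify the next term.

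Much more is known for a single queue, whose steady state is the maximum of a random walk. Siegmund~\cite{siegmund} found the first correction. Chang and Peres~\cite{cp} gave a full expansion for Gaussian increments. Blanchet and Glynn~\cite{bg} proved, for light-tailed strongly nonlattice increments, that the Cram\'er--Lundberg constant is analytic at zero drift. See also the formal expansions of Knessl~\cite{knessl} and the higher-order Stein approximations of Braverman, Dai and Fang~\cite{bdf}. The random walk representation is not available under MaxWeight or JSQ. There, the workload is not a Markov chain, and service can be lost in infinitely many states.

We show that a complete expansion nevertheless exists, and that it converges. Throughout, the inputs are bounded, i.i.d.\ and integer-valued, there is one bottleneck, and the net input to it has a nonzero limiting variance. Let $\bW$ be the stationary workload and $Z$ its exponential approximation.
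\begin{itemize}
\item If the net input is aperiodic, then
\[
d_W(\epsilon\bW,Z)=\epsilon\,\E\big|\kappa+\chi(\mathcal E-1)+\mathcal U\big|+O(\epsilon^2).
\]
Here $\mathcal E$ and $\mathcal U$ are independent exponential and uniform variables, $\chi$ measures the skewness of the input, and $\kappa$ is a bounded scalar that carries the whole effect of the policy. The same parameters give an approximation with error $O(\epsilon^2)$ (Theorem~\ref{thm:second}).
\item If the input law has a fixed support and the steady state is unique, then the stationary distribution of the whole vector is exactly the sum of a geometric term and a boundary layer. Both are holomorphic in the input law at the critical point (Theorem~\ref{thm:analytic}). For input laws analytic in $\epsilon$, this gives approximations with error $(C\epsilon)^m$ for every $m$ (Corollary~\ref{cor:series}).
\end{itemize}
To our knowledge, neither conclusion was known for MaxWeight or for JSQ with general batch inputs. The coefficients are determined by the critical system, but in general they have no closed form, and our constants depend on the number of queues.

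Several ingredients come from earlier work. We use the exponential Lyapunov functions of Hajek~\cite{hajek}, the drift inequality behind state-space collapse from~\cite{es}, and the exponential test functions of~\cite{transform,jhm}. The chain of queue differences far from the origin was studied for MaxWeight by Singh and Stolyar~\cite{ss}. Foley and McDonald~\cite{fm} used such a chain, with an exponential change of measure, to obtain exact tail asymptotics for JSQ at a fixed load. Analyticity of stationary probabilities \emph{inside} the stability region goes back to Malyshev and Menshikov~\cite{mm}. Our main step is to reach the boundary of that region, where no stationary distribution exists. We do so by reducing the balance equations to a Wiener--Hopf problem~\cite{krein} that remains invertible at $\epsilon=0$.

Section~\ref{sec:model} sets up a model that covers all our examples. Sections~\ref{sec:second} and~\ref{sec:analytic} prove the two general theorems. Sections~\ref{sec:lb} and~\ref{sec:sche} apply them to load balancing and to scheduling.

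\section{General model and preliminaries}
\label{sec:model}
The vector of $N\ge1$ queue lengths takes values in $E=\mathbb Z_+^N$ and evolves as
\[
\Q(t+1)=\Q(t)+\Delta(\Q(t),\xi(t)).
\]
The inputs $\xi(t)$ are i.i.d.\ with law $p$ on a finite set $\Omega$. They comprise the arrivals, the random services and any randomization used by the policy. The map $\Delta$ is fixed, and only $p$ varies.

Fix $\cc\in\mathbb Z_+^N$ whose entries have greatest common divisor one. With $\norm{\cdot}$ the Euclidean norm, the \emph{workload} and the \emph{phase} of $\q$ are
\[
W(\q)=\inner{\cc}{\q},\qquad \q_\perp=\q-W(\q)\,\cc/\norm{\cc}^2 .
\]
Two integer vectors have the same phase exactly when their difference lies in $\mathbb Z\cc$. Bounded sets contain only finitely many phases.

\begin{assumption}[Single bottleneck]
\label{ass}
There are constants $D,M,R,\delta>0$ and a law $p_0$ on $\Omega$ with the following properties.
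\begin{enumerate}[(a)]
\item $\norm{\Delta}\le D$, and $\inner{\cc}{\Delta(\q,\omega)}=X(\omega)+L(\q,\omega)$, where $X$ is integer-valued and $L\ge0$.
\item For all $\q$ in the cone $\mathcal C=\{\q\in E:W(\q)\ge M(1+\norm{\q_\perp})\}$ and all $\omega$, we have $L(\q,\omega)=0$ and $\Delta(\q+\cc,\omega)=\Delta(\q,\omega)$.
\item Under $p_0$, $X$ has mean zero and positive variance, and
\[
\ex{\norm{\Q_\perp(t+1)}\mid \Q(t)=\q}\le\norm{\q_\perp}-\delta\quad\text{whenever }\norm{\q_\perp}>R.
\]
\end{enumerate}
\end{assumption}

We call $X$ the net input, $L$ the lost service and $p_0$ the critical law. The net input is \emph{aperiodic} if the values that it takes with positive $p_0$-probability have greatest common divisor one. For a law $p$, set
\[
\epsilon=-\E_p[X],\qquad \sigma^2=\mathrm{Var}_p(X),\qquad \chi=\frac{\E_p[(X+\epsilon)^3]}{3\sigma^2}.
\]
All statements concern $p$ in a sufficiently small neighborhood of $p_0$. The constants $C$, and those in $O(\cdot)$, are uniform over this neighborhood.

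We also allow complex vectors $p$ with $\sum_\omega p(\omega)=1$, and holomorphy in $p$ refers to this affine space. We can write $\E_p[e^{\theta X}]-1=\theta(-\epsilon+\theta k(p,\theta))$, where $k$ is entire and $k(p_0,0)>0$. The implicit function theorem gives a holomorphic root $\theta=\theta(p)$ of $\epsilon=\theta k(p,\theta)$ with $\theta(p_0)=0$. Thus $\E_p[e^{\theta X}]=1$, and $\theta/\epsilon$ is holomorphic and nonzero near $p_0$. For a law with $\epsilon>0$, we have $\theta>0$, and expanding $\log\E_p[e^{\theta X}]=0$ gives
\begin{equation}
\label{eq:theta}
\frac1\theta=\frac{\sigma^2}{2\epsilon}+\chi+O(\epsilon).
\end{equation}

Let $\bQ$ have a stationary distribution and let $\xi$ be an independent input. We write $\bW=W(\bQ)$, $\bX=X(\xi)$ and $\bL=L(\bQ,\xi)$. The next lemma shows that service is lost only at workloads of order one, with an exponential tail.

\begin{lemma}
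\label{lem:boundary}
Under Assumption~\ref{ass}, there is $\beta>0$ such that the following holds for all laws $p$ near $p_0$.
\begin{enumerate}[(a)]
\item If $\epsilon\ge0$, some finite set is hit almost surely from every state. If $\epsilon>0$, a stationary distribution exists.
\item If $\epsilon>0$, every stationary distribution satisfies
\[
\E[\bL]=\epsilon,\qquad \E\big[e^{-\beta\bW}\big]\le C\epsilon,\qquad \E\big[e^{\beta\bW}\mathbf 1\{\bQ\notin\mathcal C\}\big]\le C\epsilon .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:boundary}.
\end{proof}

Since $L$ is bounded and vanishes on $\mathcal C$, the quantity
\begin{equation}
\label{eq:kappa}
\kappa=\frac1\epsilon\,\E\big[\bL\,(\bW+\bX+\bL/2)\big]
\end{equation}
is $O(1)$. Finally, $d_W(U,V)$ denotes the supremum of $|\E h(U)-\E h(V)|$ over $1$-Lipschitz functions $h$, and $d_{TV}$ denotes total variation distance. On the real line, $d_W$ is the $L^1$ distance between the distribution functions, and it is attained by the monotone coupling.

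\section{Second-order approximation for a single-bottleneck system}
\label{sec:second}
In this section, we find the first correction to the exponential limit. No smoothness in $\epsilon$ is required of the input law.

\begin{theorem}
\label{thm:second}
Suppose that Assumption~\ref{ass} holds and the net input is aperiodic. Let $\mathcal E\sim\mathrm{Exp}(1)$ and $\mathcal U\sim\mathrm{Unif}[-\frac12,\frac12]$ be independent, and put $Z=\sigma^2\mathcal E/2$. Let $\widetilde W$ be the nonnegative integer nearest to $Z/\epsilon+\kappa+\chi(\mathcal E-1)$. Then, uniformly over laws $p$ near $p_0$ with $\epsilon>0$,
\begin{align}
d_W(\epsilon\bW,\epsilon\widetilde W)&=O(\epsilon^2),\label{eq:corrected}\\
d_W(\epsilon\bW,Z)&=\epsilon\,\E\big|\kappa+\chi(\mathcal E-1)+\mathcal U\big|+O(\epsilon^2).\label{eq:constant}
\end{align}
The expectation in~\eqref{eq:constant} lies between $1/4$ and $C$.
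\end{theorem}
\begin{proof}
(\textbf{Step 1:} Stationary identity.) Since $\bW+\bX+\bL$ has the same law as $\bW$,
\begin{equation}
\label{eq:basic}
\ex{f(\bW)-f(\bW+\bX)}=\ex{f(\bW+\bX+\bL)-f(\bW+\bX)}
\end{equation}
whenever the terms are integrable. Take $f(w)=z^w$ with $0<|z|<1$, and let $F(z)=\E[z^{\bW}]$. Then
\[
F(z)\big(1-\E_p[z^X]\big)=\epsilon(z-1)H(z),\qquad H(z)=\frac1\epsilon\,\E\Big[\sum_{k=0}^{\bL-1}z^{\bW+\bX+k}\Big].
\]
By Lemma~\ref{lem:boundary}, $H$ is holomorphic on $0<|z|<e^\beta$, it is bounded by $C$ on $1\le|z|\le e^\beta$, and $H(1)=1$.

(\textbf{Step 2:} Factorization.) Let $\rho=e^{-\theta}$. Dividing out the roots $1$ and $1/\rho$ gives
\[
1-\E_p[z^X]=(z-1)(1-\rho z)J(z),
\]
where the Laurent polynomial $J$ depends continuously on $p$. Differentiating at $z=1$ gives $\epsilon=(1-\rho)J(1)$. Hence
\begin{equation}
\label{eq:factor}
F(z)=\frac{1-\rho}{1-\rho z}\,B(z),\qquad B(z)=\frac{J(1)H(z)}{J(z)}.
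\end{equation}
At $p_0$ we have $J(1)=\sigma^2/2>0$. So $F$ continues holomorphically past $z=1$, and all moments of $\bW$ are finite. Taking $f(w)=w^2$ in~\eqref{eq:basic} now yields
\begin{equation}
\label{eq:mean}
\E[\bW]=\frac{\sigma^2}{2\epsilon}+\kappa+\frac\epsilon2 .
\end{equation}

By aperiodicity, at $p_0$ the function $J$ has no zero on the unit circle. Thus there is $\gamma\in(0,\beta/2)$ such that $|J(z)|\ge1/C$ on $e^{-2\gamma}\le|z|\le e^{2\gamma}$ for all $p$ near $p_0$. Inside the unit disc, $B(z)=F(z)(1-\rho z)/(1-\rho)$ is holomorphic. It follows that $B$ is holomorphic on $|z|<e^{2\gamma}$ and bounded by $C$ on $|z|=e^\gamma$. By Cauchy's estimates,
\[
B(z)=\sum_{k\ge0}b_kz^k,\qquad |b_k|\le Ce^{-\gamma k},\qquad B(1)=1.
\]

(\textbf{Step 3:} Tail probabilities.) By~\eqref{eq:factor}, the law of $\bW$ is the convolution of $(b_k)$ with a geometric law. We may assume that $\theta\le\gamma/2$. For integers $w\ge0$,
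\begin{align*}
\Prob(\bW\ge w)=\sum_k b_k\rho^{(w-k)^+}&=B(e^\theta)e^{-\theta w}+\sum_{k>w}b_k\big(1-e^{\theta(k-w)}\big)\\
&=B(e^\theta)e^{-\theta w}+O(\epsilon e^{-\gamma w}).
\end{align*}
Let $d=\kappa-\chi+\frac12$. Equations~\eqref{eq:theta}, \eqref{eq:factor} and~\eqref{eq:mean} give
\[
B'(1)=\E[\bW]-\frac1{e^\theta-1}=d+O(\epsilon),\qquad\text{so}\qquad B(e^\theta)=1+\theta d+O(\epsilon^2).
\]

(\textbf{Step 4:} Approximation.) Let $v=\sigma^2/(2\epsilon)+\chi$, so that $1/v=\theta+O(\epsilon^3)$ by~\eqref{eq:theta}. For integers $w\ge1$, we have $\Prob(\widetilde W\ge w)=\min\{1,e^{(d-w)/v}\}$. Dropping the minimum changes a bounded number of these values, each by $O(\epsilon)$. Also $e^{d/v}=B(e^\theta)+O(\epsilon^2)$, and $\sum_w|e^{-w/v}-e^{-\theta w}|=O(\epsilon^3\cdot\epsilon^{-2})$. Therefore
\[
d_W(\bW,\widetilde W)=\sum_{w\ge1}\big|\Prob(\bW\ge w)-\Prob(\widetilde W\ge w)\big|=O(\epsilon),
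\]
which is~\eqref{eq:corrected}.

(\textbf{Step 5:} The coefficient.) Both $\widetilde W$ and $Z/\epsilon$ are nondecreasing functions of $\mathcal E$, so their distance is $\E|\widetilde W-Z/\epsilon|$. Let $Y=v\mathcal E+\kappa-\chi$ and $u(y)=\lfloor y+\frac12\rfloor-y$. On $\{Y\ge0\}$,
\[
\widetilde W-Z/\epsilon=\kappa+\chi(\mathcal E-1)+u(Y).
\]
The event $\{Y<0\}$ has probability $O(\epsilon)$, and both sides are bounded on it.

Split the range of $\mathcal E$ into intervals of length $1/v$. On each interval, $u(Y)$ runs through one period, so under Lebesgue measure it is uniform on $[-\frac12,\frac12]$. On the same interval, $\chi\mathcal E$ varies by $O(\epsilon)$, and the density of $\mathcal E$ varies by a factor $1+O(\epsilon)$. Replacing $u(Y)$ by $\mathcal U$ thus changes the expectation by $O(\epsilon)$. Together with~\eqref{eq:corrected}, this proves~\eqref{eq:constant}. The lower bound holds because $\E|a+\mathcal U|\ge1/4$ for every real $a$.
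\end{proof}

\begin{remark}
Equation~\eqref{eq:corrected} says that the unscaled workload, which is of order $1/\epsilon$, can be coupled with $\widetilde W$ so that the two differ with probability $O(\epsilon)$. By~\eqref{eq:mean}, the only information about the policy that $\widetilde W$ uses is the mean workload.
\end{remark}

\begin{remark}
\label{rem:periodic}
Without aperiodicity, we still have $d_W(\epsilon\bW,Z)=O(\epsilon)$, by combining Lemma~\ref{lem:boundary} with the argument of~\cite{zs}. For $1$-Lipschitz $h$, the Stein equation $\frac{\sigma^2}2f''-f'=h-\E h(Z)$ has a solution with $f'(0)=0$, $|f''|\le1$ and $|f'''|\le4/\sigma^2$~\cite[Lemma~1]{zs}. Its proof applies on the whole real line. Use $w\mapsto f(\epsilon w)$ in~\eqref{eq:basic}; the finiteness of moments in Step~2 did not need aperiodicity. The left side is $-\epsilon^2(\E h(\epsilon\bW)-\E h(Z))+O(\epsilon^3)$. The right side is at most $C\epsilon^2\E[\bL(1+\bW)]=O(\epsilon^3)$ in absolute value.
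\end{remark}

\section{Convergent expansion for a single-bottleneck system}
\label{sec:analytic}
Theorem~\ref{thm:second} says nothing about the phase, and it does not show that $\kappa$ has a limit. We now describe the whole stationary distribution $\pi_p$. Aperiodicity is not assumed, and the dynamics of the phase may be reducible.

\begin{theorem}
\label{thm:analytic}
Suppose that Assumption~\ref{ass} holds, that $p_0(\omega)>0$ for all $\omega\in\Omega$, and that some state $\oo$ can be reached from every state. Then there are an integer $g\ge1$, constants $\gamma,C>0$, a complex neighborhood $\mathcal N$ of $p_0$, and functions $\phi_p,\psi_p$ on $E$ with the following properties. They are holomorphic in $p\in\mathcal N$, they are real for real $p$, and
\begin{equation}
\label{eq:bounds}
\phi_p(\q+g\cc)=\phi_p(\q),\qquad|\phi_p(\q)|\le Ce^{-\gamma\norm{\q_\perp}},\qquad|\psi_p(\q)|\le Ce^{-\gamma\norm{\q}}.
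\end{equation}
For every law $p\in\mathcal N$ with $\epsilon>0$ and every $\q\in E$,
\begin{equation}
\label{eq:exact}
\pi_p(\q)=\epsilon\left(e^{-\theta W(\q)}\phi_p(\q)+\psi_p(\q)\right).
\end{equation}
Moreover, $\mathfrak m=\phi_{p_0}+\psi_{p_0}$ is the unique nonnegative invariant measure of the critical chain that satisfies $\sum_\q\mathfrak m(\q)\E_{p_0}[L(\q,\xi)]=1$.
\end{theorem}

By Lemma~\ref{lem:boundary}(a), the assumption on $\oo$ is equivalent to uniqueness of the steady state.

\begin{proof}
We shrink $\mathcal N$ finitely many times without comment.

(\textbf{Step 1:} Reduction to finitely many rays.) On $\mathcal C$, the increment $\Delta(\q,\omega)$ depends on $\q$ only through $\q_\perp$, and every phase occurs in $\mathcal C$. Using these increments everywhere defines the \emph{free chain} on $E+\mathbb Z\cc$. It is invariant under translation by $\cc$, its workload increments are $X$, and its phase is a Markov chain.

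Enlarge $R$ so that $\norm{\oo_\perp}\le R$. By Assumption~\ref{ass}(c), the phase chain can reach the finite set $\{\norm{\y}\le R\}$ from every phase. Hence it has finitely many closed communicating classes, each of them meets this set, and one of them can be reached from every phase. Choose one phase of norm at most $R$ in each closed class, and let $\mathcal Y$ be the set of chosen phases.

Take $t_0$ such that, from every phase of norm at most $R$, some sequence of at most $t_0$ inputs leads to $\mathcal Y$. Take $w_0\ge W(\oo)$ so large that the original chain stays in $\mathcal C$ for $t_0$ slots when started from $\norm{\q_\perp}\le R$ and $W(\q)>w_0$. Define
\begin{align*}
\widehat\Sigma&=\{\x\in E+\mathbb Z\cc:\x_\perp\in\mathcal Y\},\\
\Sigma&=(\widehat\Sigma\cap E)\cup\{\x\in E:\norm{\x_\perp}\le R,\ W(\x)\le w_0\}.
\end{align*}
For $\x\in\Sigma$, let $\tau\ge1$ be the first return time to $\Sigma$, and put
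\[
K_p(\x,\q)=\Prob_\x(\Q(\tau)=\q),\qquad G_p(\x,\q)=\E_\x\Big[\sum_{t<\tau}\mathbf 1\{\Q(t)=\q\}\Big].
\]
Define $\widehat K_p$ and $\widehat G_p$ in the same way from the free chain and $\widehat\Sigma$. All other entries of the four kernels are zero. The following claim is proved in Appendix~\ref{app:kernels}.

\begin{claim}
\label{clm:kernels}
The entries of these kernels extend holomorphically to $p\in\mathcal N$. The rows of $\widehat K_p$ indexed by $\widehat\Sigma$ sum to one. There is $\gamma_0>0$ such that, for $H\in\{K,G\}$,
\begin{align*}
|H_p(\x,\q)|+|\widehat H_p(\x,\q)|&\le Ce^{-\gamma_0\norm{\q-\x}},\\
|H_p(\x,\q)-\widehat H_p(\x,\q)|&\le Ce^{-\gamma_0\norm{\x}-\gamma_0\norm{\q-\x}}\quad(\x\in\Sigma).
\end{align*}
\end{claim}

Started in a phase of $\mathcal Y$, the free chain never visits another phase of $\mathcal Y$. Thus $\widehat K_p$ is a random walk on each line of constant phase in $\widehat\Sigma$. Under $p_0$, Wald's identities show that its steps have mean zero and positive variance. Split each line into residue classes modulo the greatest common divisor of its possible steps. This partitions $\widehat\Sigma$ into progressions
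\[
\Lambda_j=\{\x_j+ng_j\cc:n\in\mathbb Z\},\qquad j=1,\dots,r,
\]
where $\x_j$ is chosen so that $\Lambda_j\cap E$ is the ray $n\ge0$. Since $p_0$ has full support, $\widehat K_p$ preserves each $\Lambda_j$ for all $p\in\mathcal N$. The set $\Sigma$ consists of these $r$ rays and finitely many other points.

(\textbf{Step 2:} Geometric solutions.) Let $e_j(\x)=e^{-\theta W(\x)}\mathbf 1\{\x\in\Lambda_j\}$, viewed as a row vector. The tilted vector $\tilde p=pe^{\theta X}$ has total mass one and is close to $p_0$. Since the free workload has increments $X$,
\[
\sum_{\x'}\widehat K_p(\x,\x')e^{\theta(W(\x')-W(\x))}=\sum_{\x'}\widehat K_{\tilde p}(\x,\x')=1\qquad(\x\in\widehat\Sigma).
\]
By translation invariance, this means that $e_j\widehat K_p=e_j$.

We may assume that $|\theta|\norm{\cc}\le\gamma_0/4$. Then, for $H\in\{K,G\}$ and $\q\in E$,
\begin{equation}
\label{eq:defect}
\big|((e_j\mathbf 1_\Sigma)H_p)(\q)-(e_j\widehat H_p)(\q)\big|\le Ce^{-\gamma_0\norm{\q}/2}.
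\end{equation}
Indeed, consider the contribution of $\x=\x_j+ng_j\cc$ to the difference. If $n\ge0$, use the second bound of Claim~\ref{clm:kernels} and $\norm{\x}+\norm{\q-\x}\ge(\norm{\x}+\norm{\q})/2$. If $n<0$, use the first bound and $\norm{\q-\x}\ge(\norm{\x}+\norm{\q})/2-C$, which holds because $\inner{\q}{\cc}\ge0$. In both cases the contribution is at most $Ce^{-\gamma_0\norm{\x}/4-\gamma_0\norm{\q}/2}$. Summing over $n$ proves~\eqref{eq:defect}.

(\textbf{Step 3:} The balance operator.) For $0<\gamma\le\gamma_0/(4\norm{\cc})$, let $\mathcal B$ be the Banach space of functions $v$ on $\Sigma$ with norm $\sum_\x e^{\gamma W(\x)}|v(\x)|<\infty$. For $(u,v)\in\mathbb C^r\times\mathcal B$, define
\[
\mu=\mu_p[u,v]=\sum_{j=1}^r u_je_j\mathbf 1_\Sigma+v,\qquad \mathcal T_p(u,v)=\mu-\mu K_p+\mu(\oo)\delta_\oo .
\]
By Claim~\ref{clm:kernels}, \eqref{eq:defect} and $e_j\widehat K_p=e_j$, the operators $\mathcal T_p:\mathbb C^r\times\mathcal B\to\mathcal B$ are uniformly bounded on $\mathcal N$. Their entries are holomorphic, so $p\mapsto\mathcal T_p$ is holomorphic in operator norm by Cauchy's estimates. The next claim is proved in Appendix~\ref{app:index}.

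\begin{claim}
\label{clm:index}
For small $\gamma$, the operator $\mathcal T_{p_0}$ is Fredholm of index zero.
\end{claim}

(\textbf{Step 4:} Invertibility at the critical point.) If $p$ is a law with $\epsilon>0$, then $\mu_p[u,v]$ is summable and $K_p$ is stochastic. Hence
\begin{equation}
\label{eq:mass}
\sum_{\x\in\Sigma}(\mu-\mu K_p)(\x)=0\qquad\text{for every }\mu=\mu_p[u,v].
\end{equation}
The left side is continuous in $p$ by Step~3, and $p_0$ is a limit of such laws. So~\eqref{eq:mass} also holds at $p_0$, although $\mu$ need not be summable there.

Suppose that $\mathcal T_{p_0}(u,v)=0$. Summing over $\Sigma$ gives $\mu(\oo)=0$, and then $\mu=\mu K_{p_0}$. It follows that $|\mu|\le|\mu|K_{p_0}$. Because $\theta(p_0)=0$, we can write $|\mu|=\mu_{p_0}[u',v']$ with $u'_j=|u_j|$ and $|v'|\le|v|$. Applying~\eqref{eq:mass} to $|\mu|$ forces $|\mu|=|\mu|K_{p_0}$. Thus
\[
0=|\mu|(\oo)\ge|\mu|(\x)K_{p_0}^n(\x,\oo)\qquad\text{for all }\x\in\Sigma,\ n\ge1.
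\]
Since $\oo$ can be reached from every state, $\mu=0$. Taking limits along the rays gives $u=0$, and so $v=0$.

By Claim~\ref{clm:index}, $\mathcal T_{p_0}$ is invertible. Therefore $(u_p,v_p)=\mathcal T_p^{-1}\delta_\oo$ is holomorphic near $p_0$, and it is real for real $p$. Write $\mu_p=\mu_p[u_p,v_p]$.

(\textbf{Step 5:} Reconstruction.) Let $p$ be a law with $\epsilon>0$. By~\eqref{eq:mass}, $\mu_p(\oo)=1$ and $\mu_p=\mu_pK_p$. The cycle formula for positive recurrent chains states that $\pi_p\mathbf 1_\Sigma$ is $K_p$-invariant and that $\pi_p=(\pi_p\mathbf 1_\Sigma)G_p$. The difference $\pi_p\mathbf 1_\Sigma-\pi_p(\oo)\mu_p$ is summable, invariant and zero at $\oo$. It vanishes by the argument of Step~4. Hence
\[
\pi_p=\pi_p(\oo)\,\nu_p,\qquad \nu_p:=\mu_pG_p .
\]

Now let $p\in\mathcal N$ be arbitrary. On $\Sigma$ we have $|v_p(\x)|\le Ce^{-\gamma\norm{\x}}$. Claim~\ref{clm:kernels} and~\eqref{eq:defect} therefore give $\nu_p=e^{-\theta W}\phi_p^\circ+\psi_p^\circ$, where $|\psi^\circ_p(\q)|\le Ce^{-\gamma\norm{\q}}$ and
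\[
\phi_p^\circ(\q)=\sum_{j=1}^r u_{p,j}\sum_{\x\in\Lambda_j}e^{\theta(W(\q)-W(\x))}\,\widehat G_p(\x,\q).
\]
This function is invariant under translation by $g\cc$, where $g=\mathrm{lcm}(g_1,\dots,g_r)$. It is bounded by $Ce^{-\gamma_0\norm{\q_\perp}/2}$, because $\norm{\q-\x}\ge\norm{\q_\perp}-R$ in the sum. All the sums converge uniformly in $p$, so $\phi^\circ_p$ and $\psi^\circ_p$ are holomorphic.

It remains to normalize. Put $\ell(p)=\sum_\q\nu_p(\q)\E_p[L(\q,\xi)]$. Only states outside $\mathcal C$ contribute, and these satisfy $\norm{\q}\le C(1+\norm{\q_\perp})$. So the sum converges uniformly near $p_0$, and $\ell$ is holomorphic. For laws with $\epsilon>0$, Lemma~\ref{lem:boundary}(b) gives $\pi_p(\oo)\ell(p)=\epsilon$ and $\pi_p(\oo)\le C\epsilon$. By continuity, $\ell(p_0)\ge1/C$. The functions $\phi_p=\phi_p^\circ/\ell(p)$ and $\psi_p=\psi_p^\circ/\ell(p)$ thus satisfy~\eqref{eq:bounds} and~\eqref{eq:exact}.

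Finally, $\mathfrak m$ is the pointwise limit of $\pi_p/\epsilon$, and each balance equation has finitely many terms. So $\mathfrak m$ is nonnegative and invariant, and it has the stated normalization by the definition of $\ell$. By Lemma~\ref{lem:boundary}(a), the critical chain hits $\oo$ almost surely from every state. Its invariant measure is therefore unique up to a factor.
\end{proof}

\begin{corollary}
\label{cor:series}
Under the assumptions of Theorem~\ref{thm:analytic}, the following hold.
\begin{enumerate}[(a)]
\item For every polynomial $f$ of degree $k$, the function $p\mapsto\epsilon^k\E[f(\bQ)]$ extends holomorphically to a neighborhood of $p_0$. So do $\kappa$ and $\E[\bQ]-\sigma^2\cc/(2\epsilon\norm{\cc}^2)$. In particular, as $p\to p_0$,
\[
\kappa\to\sum_\q\mathfrak m(\q)\,\E_{p_0}\Big[L(\q,\xi)\Big(W(\q)+X(\xi)+\tfrac12L(\q,\xi)\Big)\Big].
\]
\item Let $p^{(\epsilon)}$ be a family of laws, analytic at $\epsilon=0$, with $p^{(0)}=p_0$ and $\E_{p^{(\epsilon)}}[X]=-\epsilon$. Write $\phi_{p^{(\epsilon)}}=\sum_k\epsilon^k\phi_k$ and $\psi_{p^{(\epsilon)}}=\sum_k\epsilon^k\psi_k$. Let $\Q_m$ have the law proportional to the positive part of $\sum_{k<m}\epsilon^k(e^{-\theta W}\phi_k+\psi_k)$. There are $C,\epsilon_0>0$ such that, for all $m\ge1$ and $0<\epsilon\le\epsilon_0$,
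\[
d_W(\epsilon\bQ,\epsilon\Q_m)+d_{TV}(\bQ,\Q_m)\le(C\epsilon)^m .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $E_0=\{\q\in E:\q-g\cc\notin E\}$. Each $\q\in E_0$ has a coordinate with $q_n<gc_n$, so $\norm{\q}\le C(1+\norm{\q_\perp})$ on $E_0$. By~\eqref{eq:exact},
\[
\E[f(\bQ)]=\epsilon\sum_{\q\in E}f(\q)\psi_p(\q)+\epsilon\sum_{\q\in E_0}e^{-\theta W(\q)}\phi_p(\q)\sum_{n\ge0}f(\q+ng\cc)e^{-n\theta g\norm{\cc}^2}.
\]
Expand $f(\q+ng\cc)$ in powers of $n$. The series $\sum_n n^ie^{-nz}$ continues meromorphically, with a pole of order $i+1$ at $z=0$. The ratio $\theta/\epsilon$ is holomorphic and nonzero, and the sums over $\q$ converge uniformly by~\eqref{eq:bounds}. This proves the first assertion.

If $f$ depends only on $\q_\perp$, then only $i=0$ occurs, so $\E[\bQ_\perp]$ is holomorphic. Substituting~\eqref{eq:exact} into~\eqref{eq:kappa} gives a sum over $\q\notin\mathcal C$, which converges uniformly as did the sum for $\ell$. This proves the assertions about $\kappa$. The assertion about $\E[\bQ]$ follows from~\eqref{eq:mean}, which did not use aperiodicity.

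(b) Cauchy's estimates give $|\phi_k(\q)|\le C^{k+1}e^{-\gamma\norm{\q_\perp}}$ and $|\psi_k(\q)|\le C^{k+1}e^{-\gamma\norm{\q}}$. Let $\pi^{[m]}$ be $\epsilon$ times the truncated sum. For small $\epsilon$, independently of $m$,
\begin{align*}
&\sum_\q(1+\epsilon\norm{\q})\,|\pi_{p^{(\epsilon)}}(\q)-\pi^{[m]}(\q)|\\
&\qquad\le\epsilon(C\epsilon)^m\sum_\q(1+\epsilon\norm{\q})\big(e^{-\theta W(\q)-\gamma\norm{\q_\perp}}+e^{-\gamma\norm{\q}}\big).
\end{align*}
Summing first over each fixed phase shows that the last sum is $O(1/\epsilon)$. Taking the positive part of $\pi^{[m]}$ only decreases the left side. Its total mass then differs from one by at most $(C\epsilon)^m$, and $\epsilon\E\norm{\bQ}\le C$. So normalizing preserves the bound, with a larger $C$. The weighted sum on the left dominates both distances.
\end{proof}

\begin{remark}
All orders require the inverse of just one operator. If $\mathcal T_{p^{(\epsilon)}}=\sum_k\epsilon^k\mathcal T_k$, the Taylor coefficients $h_k$ of $(u_p,v_p)$ satisfy $\mathcal T_0h_0=\delta_\oo$ and $\mathcal T_0h_k=-\sum_{i=1}^k\mathcal T_ih_{k-i}$.
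\end{remark}

\section{Expansions for the load balancing problem}
\label{sec:lb}
In this section and the next, the dynamics are
\begin{equation}
\label{eq:dynamics}
\Q(t+1)=\Q(t)+\A(t)-\s(t)+\mathbf U(t)=(\Q(t)+\A(t)-\s(t))^+ ,
\end{equation}
with bounded nonnegative integer arrivals $\A$, offered services $\s$ and unused services $\mathbf U$. The following criterion is the drift argument of~\cite{es}.

\begin{lemma}
\label{lem:drift}
Consider~\eqref{eq:dynamics} under $p_0$. Suppose that there is $\delta_0>0$ such that $\inner{\q_\perp}{\E[\A-\s\mid\Q=\q]}\le-\delta_0\norm{\q_\perp}$ for all $\q$. Then the drift inequality in Assumption~\ref{ass}(c) holds.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

In the load balancing problem, a batch of $A_\Sigma$ tasks arrives in each slot, and server $n$ offers $S_n$ services. These variables are independent and i.i.d.\ over time. JSQ sends the batch to a shortest queue. Power-of-$d$, with $2\le d\le N$, sends it to a shortest among $d$ queues sampled uniformly without replacement. Ties are broken uniformly. We take $\cc=\mathbf 1$, so that $W$ is the total queue length.

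\begin{theorem}
\label{thm:lb}
Suppose that, under the critical law, $\mu_n=\E[S_n]>0$ for all $n$, $\E[A_\Sigma]=\sum_n\mu_n$, and $\Prob(A_\Sigma=0)>0$. Let the policy be JSQ, or power-of-$d$ if the $\mu_n$ are equal. Consider nearby arrival and service laws, with a common bound on their supports.
\begin{enumerate}[(a)]
\item If $X=A_\Sigma-\sum_nS_n$ is aperiodic, the conclusions of Theorem~\ref{thm:second} hold.
\item For laws with the same supports as the critical ones, the conclusions of Theorem~\ref{thm:analytic} and Corollary~\ref{cor:series} hold.
\end{enumerate}
\end{theorem}
\begin{proof}
Include the sample and a random ordering of the queues in $\xi$. Assumption~\ref{ass}(a) holds with $L=\sum_nU_n$. The routing decision depends only on $\xi$ and the differences between queue lengths. For large $M$, every queue is longer than the maximal service when $\q\in\mathcal C$. This gives Assumption~\ref{ass}(b). The variance of $X$ is positive because $A_\Sigma$ is not constant.

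For JSQ, the left side of the condition in Lemma~\ref{lem:drift} is
\[
-\sum_n\mu_n(q_n-\min_iq_i)\le-(\min_n\mu_n)\norm{\q_\perp}.
\]
For power-of-$d$, let $y_1\le\dots\le y_N$ be the entries of $\q_\perp$. The $i$th is chosen with probability $P_i=\binom{N-i}{d-1}/\binom Nd$, which decreases from $d/N$ to $0$. The left side is $\E[A_\Sigma]$ times
\[
\sum_iP_iy_i=\frac1N\sum_{i<j}(P_i-P_j)(y_i-y_j)\le-\frac d{N^2}(y_N-y_1)\le-\frac{d}{N^{5/2}}\norm{\q_\perp}.
\]
Thus Assumption~\ref{ass} holds, and (a) follows. For (b), take $\Omega$ to be the support of $p_0$. Slots without arrivals can empty the system, so we may take $\oo=\mathbf 0$.
\end{proof}

\section{Expansions for the scheduling problem}
\label{sec:sche}
Let $\mathcal S\subset\mathbb Z_+^N$ be a finite set of schedules whose convex hull $\mathcal R$ has nonempty interior. Fix a facet $\mathcal F=\{\mathbf r\in\mathcal R:\inner{\cc}{\mathbf r}=b\}$ with a nonnegative outer normal $\cc$. The vertices of $\mathcal R$ are integral, so we can scale $\cc$ to have integer entries with greatest common divisor one. Then $b$ is an integer.

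MaxWeight chooses $\s(t)$ to maximize $\inner{\Q(t)}{\s}$ over $\mathcal S$. Ties are broken by an independent random ordering of $\mathcal S$ with a fixed law, for example the uniform one. The arrival vectors are i.i.d.\ on $\{0,\dots,A_{\max}\}^N$, and their coordinates may be dependent. Here $\epsilon=b-\inner{\cc}{\E[\A]}$ and $\sigma^2=\mathrm{Var}\inner{\cc}{\A}$.

\begin{theorem}
\label{thm:sche}
Suppose that the critical arrival vector $\A^*$ has its mean in the relative interior of $\mathcal F$, and that $\mathrm{Var}\inner{\cc}{\A^*}>0$. Consider MaxWeight with arrival laws near that of $\A^*$.
\begin{enumerate}[(a)]
\item If $\inner{\cc}{\A^*}-b$ is aperiodic, the conclusions of Theorem~\ref{thm:second} hold.
\item If some state can be reached from every state under the critical law, then the conclusions of Theorem~\ref{thm:analytic} and Corollary~\ref{cor:series} hold for arrival laws with the same support as $\A^*$.
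\end{enumerate}
The conditions on the variance, aperiodicity and reachability all hold if $\A^*$ equals the zero vector, and each unit coordinate vector, with positive probability.
\end{theorem}
\begin{proof}
Assumption~\ref{ass}(a) holds with
\[
X=\inner{\cc}{\A}-b,\qquad L=b-\inner{\cc}{\s}+\inner{\cc}{\mathbf U}.
\]

Let $\q\in\mathcal C$ with $M$ large. For $\s'\in\mathcal S\cap\mathcal F$ and $\s\in\mathcal S\setminus\mathcal F$,
\[
\inner{\q}{\s'-\s}\ge W(\q)/\norm{\cc}^2-\norm{\q_\perp}\,\mathrm{diam}(\mathcal S)>0.
\]
So MaxWeight chooses a schedule in $\mathcal F$, and the ranking of such schedules depends only on $\q_\perp$. If $c_n>0$, then $q_n\ge c_nW(\q)/\norm{\cc}^2-\norm{\q_\perp}$ exceeds every offered service, so $U_n=0$. If $c_n=0$, then $U_n$ does not contribute to $L$, and it is unchanged by translation by $\cc$. This gives Assumption~\ref{ass}(b).

Let $\boldsymbol\lambda^*=\E[\A^*]$. There is $\delta_0>0$ such that $\mathbf r=\boldsymbol\lambda^*+\delta_0\q_\perp/\norm{\q_\perp}$ lies in $\mathcal F$ whenever $\q_\perp\ne\mathbf 0$. The chosen schedule satisfies $\inner{\q}{\s}\ge\inner{\q}{\mathbf r}$ and $\inner{\cc}{\s}\le\inner{\cc}{\mathbf r}$. Hence
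\[
\inner{\q_\perp}{\s}\ge\inner{\q_\perp}{\mathbf r}=\inner{\q_\perp}{\boldsymbol\lambda^*}+\delta_0\norm{\q_\perp},
\]
and Lemma~\ref{lem:drift} gives Assumption~\ref{ass}(c). Parts (a) and (b) follow, where for (b) we take $\Omega$ to be the support of $p_0$.

For the last assertion, $X$ takes the values $-b$ and $c_n-b$, so it is nonconstant and aperiodic. Every queue is served by some schedule, since $\mathcal R$ has nonempty interior. In a slot without arrivals, MaxWeight therefore removes at least one task from a nonempty system. Thus $\mathbf 0$ can be reached from every state.
\end{proof}

\begin{remark}
The scaled workload and the exponential variable in~\cite[Theorem~4]{zs} are $\epsilon\bW/\norm{\cc}^2$ and $Z/\norm{\cc}^2$, and the heavy-traffic parameter there is $\epsilon/\norm{\cc}$. The arrival laws form a compact set and our estimates are locally uniform. So part~(a) applies to any family in~\cite{zs} whose limit points are nondegenerate and aperiodic, even if the family does not converge. Remark~\ref{rem:periodic} needs only a variance bounded away from zero. For independent Bernoulli arrivals with critical rates in $(0,1)$, the input law is a polynomial in $\epsilon$, and all our conclusions hold.
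\end{remark}

We close this section by showing that part~(b) does not extend to all corners of the capacity region.

\begin{proposition}
\label{prop:corner}
Let $\mathcal S=\{0,1\}^2$, with ties broken in favor of $(1,1)$, and let $0<\varrho<1$. There is a family of arrival laws with support $\{0,2\}^2$ and mean $(1-\epsilon,1-\epsilon)$, analytic at $\epsilon=0$ and with limiting correlation $\varrho$, for which
\[
\Prob(\bQ=\mathbf 0)=\epsilon^{a+o(1)},\qquad a=\frac{\pi}{\arccos(-\varrho)}\in(1,2).
\]
In particular, this probability has no Laurent expansion at $\epsilon=0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:corner}.
\end{proof}

\section{Conclusion}
For bounded inputs and one nondegenerate bottleneck, the exponential limit is the beginning of a finer description. With aperiodic net input, one policy-dependent scalar determines the workload to second order. With analytic input laws of fixed support and a unique steady state, the whole stationary distribution has a convergent expansion. We have not treated unbounded inputs, and we have not estimated how the radius of convergence depends on $N$.

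\section*{Appendix}
\appendix
\section{Proof of Lemma~\ref{lem:boundary}}
\label{app:boundary}
\begin{proof}
Let $P$ be the transition operator and $l(\q)=\E_p[L(\q,\xi)]$. For $p$ near $p_0$, the drift inequality in Assumption~\ref{ass}(c) holds with $\delta/2$ in place of $\delta$. Put
\[
V(\q)=e^{\alpha\norm{\q_\perp}-\beta W(\q)},\quad V_1(\q)=e^{-\beta W(\q)},\quad\beta=\alpha\min\Big\{\frac1{2M},\frac{\delta}{4D\norm{\cc}}\Big\}.
\]
When $\norm{\q_\perp}>R$, the increment of $\alpha^{-1}\log V$ is bounded and has mean at most $-\delta/4$. A Taylor expansion shows that, for small fixed $\alpha$, there is $\eta\in(0,1)$ with
\begin{equation}
\label{eq:V}
PV\le(1-\eta)V+C_1V_1\quad\text{on }E.
\end{equation}
Strict Jensen's inequality at $p_0$ gives $\eta'>0$ such that $\E_p[e^{-\beta X}]\ge1+\eta'$ near $p_0$. Using $e^{-\beta L}\ge1-\beta L$, we obtain
\begin{equation}
\label{eq:V1}
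PV_1\ge(1+\eta')V_1-C_2\,l .
\end{equation}
Outside $\mathcal C$, the choice of $\beta$ gives
\begin{equation}
\label{eq:outside}
V(\q)\ge e^{\beta W(\q)-\alpha}\qquad\text{and}\qquad V(\q)\ge e^{\alpha(\norm{\q_\perp}-1)/2}.
\end{equation}

(a) The function $f=W+V-(C_1/\eta')V_1$ is bounded below. By~\eqref{eq:V} and~\eqref{eq:V1},
\[
Pf-f\le-\epsilon-\eta V+C\,\mathbf 1\{\q\notin\mathcal C\}.
\]
By~\eqref{eq:outside}, the right side is at most $-\epsilon$ outside a finite set. For $\epsilon>0$, Foster's criterion gives a stationary distribution. For $\epsilon\ge0$, the process $f(\Q(t))$ stopped at this set is a supermartingale bounded below. So the workload is almost surely bounded on the event that the set is never hit. But arbitrarily long runs of inputs with $X\ge1$ occur almost surely, and $L\ge0$. That event therefore has probability zero.

(b) Apply stationarity to $\min\{W,n\}$ and let $n\to\infty$. The increments are bounded, so $\E[\bL]=\epsilon$. Integrating~\eqref{eq:V1} then gives $\E[V_1(\bQ)]\le C_2\epsilon/\eta'$. Iterating~\eqref{eq:V} and using stationarity gives
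\[
\ex{\min\{V(\bQ),n\}}\le\ex{\min\{(1-\eta)^tV(\bQ),n\}}+\frac{C_1}\eta\ex{V_1(\bQ)}.
\]
Let $t\to\infty$ and then $n\to\infty$. This gives $\E[V(\bQ)]\le C\epsilon$, and~\eqref{eq:outside} completes the proof.
\end{proof}

\section{Proof of Claim~\ref{clm:kernels}}
\label{app:kernels}
\begin{proof}
We first bound $\tau$ under $p_0$. Call $\{\q\in E:\norm{\q_\perp}\le R\}$ the tube; it contains $\Sigma$. For small $\alpha$, the function $e^{\alpha\norm{\q_\perp}}$ contracts in expectation by a fixed factor outside the tube. The return time to the tube therefore has a geometric tail, uniformly over starting points in the tube. If $\tau_k$ is the $k$th return time, the strong Markov property gives $\E_\x[e^{\eta_1\tau_k}]\le C_1^k$ for some $\eta_1>0$.

By the choice of $t_0$ and $w_0$, from any point of the tube the chain is in $\Sigma$ within $t_0$ slots with probability at least $(\min_\omega p_0(\omega))^{t_0}$. Hence $\Prob_\x(\tau>\tau_k)\le Ce^{-\eta_2k}$ for some $\eta_2>0$, and
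\[
\Prob_\x(\tau>t)\le Ce^{-\eta_2k}+C_1^ke^{-\eta_1t}.
\]
Taking $k$ to be a small multiple of $t$ gives $\sup_{\x\in\Sigma}\E_\x[e^{\eta\tau}]<\infty$ for some $\eta>0$.

Next, start both chains at $\x\in\widehat\Sigma\cap E$ and use the same inputs. Jumps are bounded, so there is $a>0$ such that, up to time $a\norm{\x}-1/a$, the original chain stays in $\mathcal C$ with workload above $w_0$. Up to that time, the two chains coincide, and one returns to $\Sigma$ exactly when the other returns to $\widehat\Sigma$. Translating $\x$ by $n\cc$ and letting $n\to\infty$ shows that the return time of the free chain has the same exponential moment bound.

Each kernel entry is a sum over input sequences $(\omega_1,\dots,\omega_\tau)$ stopped at the return time, with weights $\prod_ip(\omega_i)$. We use this sum as the definition for complex $p$. Since $p_0$ has full support, we may assume that $|p(\omega)|\le e^{\eta/2}p_0(\omega)$ on $\mathcal N$. Then
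\begin{equation}
\label{eq:words}
\sum_{\text{sequences with }\tau\ge t}\ \tau\prod_{i=1}^\tau|p(\omega_i)|\le Ce^{-\eta t/4},
\end{equation}
so the entries are holomorphic.

A sequence contributes to the entry $(\x,\q)$ only if $\tau\ge\norm{\q-\x}/D$, and it contributes at most $\tau$ times its weight. This gives the first bound. In the difference of the two kernels, sequences with $\tau\le a\norm{\x}-1/a$ cancel. This gives the second bound for $\x\in\widehat\Sigma\cap E$, and the finitely many other points of $\Sigma$ only affect $C$.

Finally, the weights of all input sequences of length $t$ sum to one. The total absolute weight of those that have not yet stopped is at most $Ce^{-\eta t/2}$. Letting $t\to\infty$ shows that the rows of $\widehat K_p$ sum to one.
\end{proof}

\section{Proof of Claim~\ref{clm:index}}
\label{app:index}
We use the following theorem of Krein~\cite{krein}. Let $b\in\ell^1(\mathbb Z)$, and suppose that its symbol $\sum_kb_kz^k$ has no zero on the unit circle. Then the operator $(Tv)_n=\sum_{m\ge0}b_{n-m}v_m$ on $\ell^1(\mathbb Z_+)$ is Fredholm, and its index is minus the winding number of the symbol.

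\begin{proof}
Let $a_j(z)=\sum_k\widehat K_{p_0}(\x_j,\x_j+kg_j\cc)z^k$. This function is holomorphic near the unit circle. It generates a step distribution with mean zero and positive variance, whose support has greatest common divisor one. Hence
\[
1-a_j(z)=(1-z)(1-z^{-1})h_j(z),
\]
where $h_j$ is holomorphic near the unit circle and $h_j(1)$ is half the variance. At every other point of the unit circle, $(1-z)(1-z^{-1})>0$ and $\mathrm{Re}(1-a_j(z))>0$. So $\mathrm{Re}\,h_j>0$ on the unit circle. For small $\gamma$, the same is true on the circle $|z|=e^{\gamma_j}$, where $\gamma_j=\gamma g_j\norm{\cc}^2$. On this circle, $1-z$ has winding number one, while $1-z^{-1}$ and $h_j$ have winding number zero.

Consider the operator $T:v\mapsto v-(v\widehat K_{p_0})\mathbf 1_\Sigma$ on $\mathcal B$. It is the direct sum of the identity on the finite set $\Sigma\setminus\widehat\Sigma$ and one operator for each ray. After conjugation by the weight, the operator on the $j$th ray has symbol $1-a_j(e^{\gamma_j}z)$. By Krein's theorem, $T$ has index $-r$. Thus $(u,v)\mapsto Tv$ has index zero as a map from $\mathbb C^r\times\mathcal B$ to $\mathcal B$.

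The operator $\mathcal T_{p_0}$ differs from this map by an operator of finite rank and by $v\mapsto(v(\widehat K_{p_0}-K_{p_0}))\mathbf 1_\Sigma$. By Claim~\ref{clm:kernels}, the rows of the latter with $\norm{\x}>n$ form an operator of norm at most $Ce^{-\gamma_0n}$. So it is compact. Compact perturbations preserve the Fredholm property and the index.
\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}
\label{app:drift}
\begin{proof}
Let $\y=\q+\A-\s$. We have $\norm{\y^+}\le\norm{\y}$, $\inner{\cc}{\y^+}\ge\max\{\inner{\cc}{\y},0\}$ and $\inner{\cc}{\y}\ge-\norm{\cc}\norm{\s}$. Hence $\norm{(\y^+)_\perp}^2\le\norm{\y_\perp}^2+\norm{\s}^2$, and
\[
\E\norm{(\y^+)_\perp}^2\le\norm{\q_\perp}^2-2\delta_0\norm{\q_\perp}+C.
\]
By concavity of the square root, $\E\norm{(\y^+)_\perp}\le\norm{\q_\perp}-\delta_0+C/(2\norm{\q_\perp})$. Take $\delta=\delta_0/2$ and $R=C/\delta_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:corner}}
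\label{app:corner}
We use the following case of Theorems~1 and~3 of Denisov and Wachtel~\cite{dw}. Let $\Xi_n$ be a planar random walk with bounded centered steps, unit variances and correlation $\varrho\in(-1,1)$. Suppose that it starts in the open quadrant and that $(1,1)$ is a possible step. Its exit time $T$ from the quadrant satisfies $\Prob(T>n)\sim c_0n^{-a/2}$, with $c_0>0$ and $a=\pi/\arccos(-\varrho)$. Conditionally on $T>n$, the law of $\Xi_n/\sqrt n$ converges to a law with a positive density on the quadrant.

\begin{proof}
Write $\A=(1,1)-\mathbf Y$ with $\mathbf Y\in\{-1,1\}^2$, and take
\[
\Prob_\vartheta(\mathbf Y=\y)\propto(1+\varrho y_1y_2)\,e^{\vartheta(y_1+y_2)}.
\]
Then $\epsilon=\E_\vartheta[Y_1]=(1+\varrho)\vartheta+O(\vartheta^2)$, so the family is analytic in $\epsilon$. MaxWeight always uses the schedule $(1,1)$. Let $\Xi_n=(1,1)+\sum_{t=1}^n\mathbf Y(t)$. Time reversal of the two Lindley recursions gives $\Prob(\bQ=\mathbf 0)=\Prob_\vartheta(T=\infty)$.

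Take $n=\lfloor\vartheta^{-2}\rfloor$. The likelihood ratio of $\Prob_\vartheta$ to $\Prob_0$ on the first $n$ steps is $\exp(\vartheta(\Xi_{n,1}+\Xi_{n,2})+O(1))$. All its moments are bounded as $\vartheta\downarrow0$, and it is bounded below on $\{T>n\}$. By H\"older's inequality, for every $k>1$,
\[
\Prob_\vartheta(T=\infty)\le\Prob_\vartheta(T>n)\le C_k\,\epsilon^{a(1-1/k)}.
\]
For the lower bound, fix a large $h$. The results quoted above give
\[
\Prob_\vartheta\big(T>n,\ \min_i\Xi_{n,i}\ge h\sqrt n\big)\ge c_h\,\epsilon^a
\]
with $c_h>0$. From such a position, each coordinate ever reaches zero with probability at most $\big(\frac{1-\epsilon}{1+\epsilon}\big)^{h\sqrt n}\le\frac14$. Hence $\Prob_\vartheta(T=\infty)\ge c_h\epsilon^a/2$.
\end{proof}
\end{document}
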